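# Consistency of back-to-back regression: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-to-back regression (B2B) decodes candidate causes from observations, then regresses the decoded values on the candidates. Its consistency theorem asserts that the resulting matrix vanishes on non-causal rows and minimizes a noise-penalized least-squares objective. As printed, the second assertion is false, and two factors suffice for a counterexample. This note proves a corrected theorem in a few lines, from one identity between linear spans. The correction replaces the noise by its residual on the pure-noise part of the observations. It adds no hypothesis, allows every noise covariance, and drops the assumption of full-rank noise. The corrected objective coincides with the original one on the admissible matrices whenever the original conclusion is true, and an explicit criterion identifies these cases.

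## 1 Introduction

A regression coefficient can be interpreted only once we know what it estimates. For B2B, this is the role of Theorem 1 of King et al. (2019). In the model $Y=(XE+N)F$, under rank conditions recalled below, it states that the B2B solution $\hat H$ satisfies $E\hat H=\hat H$ and minimizes

$$J(H)=\|X-XH\|^2+\|NH\|^2 . \tag{1}$$

Any attempt to simplify its proof meets two obstacles.

First, the statement does not give the domain of minimization. Over all matrices, it fails as soon as the factors are linearly independent and one of them is non-causal. The domain must be the set of matrices with $EH=H$, as in Equation 6 of the original paper. I call these matrices *admissible*.

The second obstacle is more serious. The model allows an arbitrary noise covariance, and a decoder can then use channels that carry no signal to cancel noise in those that do. The objective (1) ignores this cancellation, so the theorem is false even over admissible matrices. **The statement as printed therefore has no proof**, and I do not claim one.

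Here, I show that accounting for the cancellation both repairs the theorem and shortens its proof. Once the pure-noise channels are regressed out, the first regression of B2B is itself the minimization problem in the theorem. The second regression only reads off its solution.

Like the original theorem, this note concerns unregularized regressions at the population level. Section 2 states the corrected theorem and shows that it contains every true instance of the original claim over admissible matrices. Section 3 gives the counterexamples, and Section 4 compares the argument with earlier work. The proofs are in the Appendix.

## 2 Back-to-back regression

Let $X$ and $N$ be independent random row vectors in $\mathbb R^{d_x}$ with finite second moments, with $N$ centred. The observation is

$$Y=(XE+N)F, \tag{2}$$

where $F\in\mathbb R^{d_x\times d_y}$, and $E$ is a binary diagonal matrix whose $k$ ones mark the causal factors.

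For random row vectors $A$ and $B$, write $\Sigma_A=\mathbb E[A^\top A]$ and $\|A\|^2=\operatorname{tr}\Sigma_A$, and write $A\perp B$ when $\mathbb E[A^\top B]=0$. Thus $X$ is orthogonal to every linear function of $N$. Let $\operatorname{span}(A)$ be the space of linear combinations of the coordinates of $A$. Regressing $B$ on $A$ projects each coordinate of $B$ orthogonally onto $\operatorname{span}(A)$.

The original theorem asks that $F$ and $X$ have full rank on the image of $E$. Explicitly:

- **(H1)** $FU=E$ for some matrix $U$.
- **(H2)** The $k$ causal coordinates of $X$ are linearly independent.

Condition (H1) is equivalent to $FF^\dagger E=E$, the form in which the original proof uses the hypothesis. Appendix A.3 covers the weaker reading $\operatorname{rank}(EF)=k$. The original theorem also assumes that $\Sigma_N$ is invertible, which will not be needed.

### 2.1 Algorithm

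B2B performs the two regressions

$$\hat G\in\arg\min_G\|X-YG\|^2,\qquad \hat X=Y\hat G,\qquad \hat H\in\arg\min_H\|\hat X-XH\|^2 .$$

Since $\hat X=XEF\hat G+NF\hat G$ and $N\perp X$, the second regression is solved by

$$\hat H=EF\hat G. \tag{3}$$

This is its only solution when $\Sigma_X$ is invertible. Otherwise a solution must be chosen, and I keep (3), as the original proof does.

### 2.2 Theoretical guarantees

Define

$$Z=N(I-E)F,\qquad \tilde N=\text{the residual of the regression of }N\text{ on }Z. \tag{4}$$

The vector $Z$ is the contribution of the non-causal coordinates to $Y$. It consists of noise alone.

**Theorem 1** (B2B consistency, any noise covariance). *Under (H1) and (H2), the B2B solution satisfies $E\hat H=\hat H$ and is the unique admissible minimizer of*

$$\tilde J(H)=\|X-XH\|^2+\|\tilde NH\|^2 .$$

The proof is in Appendix A.1.

If $NE\perp Z$, then $\tilde NE=NE$. In that case $\tilde J=J$ on admissible matrices, and Theorem 1 is the original claim. The next result shows that the original claim holds in no other case.

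**Proposition 2** (Exact range of the original claim). *Assume (H1) and (H2).*

*(a) $\hat H$ minimizes $J$ over admissible matrices if and only if $NE\perp Z$, that is,*

$$E\,\Sigma_N(I-E)F=0. \tag{5}$$

*(b) If $\Sigma_X$ is invertible, $\hat H$ minimizes $J$ over all matrices if and only if $E=I$.*

The proof is in Appendix A.2. Condition (5) holds, for example, whenever $\Sigma_N$ is diagonal.

Theorem 1 also gives a closed form. List the causal coordinates first, and split $X=(X_1,X_2)$, $N=(N_1,N_2)$ and $\tilde N=(\tilde N_1,\tilde N_2)$ accordingly. With $\Sigma_{AB}=\mathbb E[A^\top B]$ and $S=\Sigma_{\tilde N_1}$, the normal equations of $\tilde J$ yield

$$\hat H=\begin{pmatrix}(\Sigma_{X_1}+S)^{-1}\Sigma_{X_1}&(\Sigma_{X_1}+S)^{-1}\Sigma_{X_1X_2}\\0&0\end{pmatrix}. \tag{6}$$

This is Equation 8 of the original paper with $S$ in place of $\Sigma_{N_1}$. If $F$ and $\Sigma_N$ have rank $d_x$, then $\operatorname{span}(Z)=\operatorname{span}(N_2)$, and $S$ is the Schur complement

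$$S=\Sigma_{N_1}-\Sigma_{N_1N_2}\Sigma_{N_2}^{-1}\Sigma_{N_2N_1}.$$

Theorem 1 also applies to $N=0$, where (6) gives $\operatorname{diag}(\hat H)=\operatorname{diag}(E)$.

## 3 Examples

In the three examples below, $d_x=d_y=2$, $F=I$, and both $\Sigma_X$ and $\Sigma_N$ are invertible. All the original hypotheses therefore hold, however the rank conditions are read.

### 3.1 White noise

Take $E=\operatorname{diag}(1,0)$ and $\Sigma_X=\Sigma_N=I$. Then $\hat H=\operatorname{diag}(1/2,0)$ and $J(\hat H)=3/2$, whereas $J(I/2)=1$. The restriction to admissible matrices is thus necessary.

### 3.2 Correlated noise

Keep $E=\operatorname{diag}(1,0)$. Let $X_1,X_2,\varepsilon,\eta$ be independent standard Gaussian variables, and put $N=(\varepsilon+\eta,\ \eta)$. Then

$$Y=(X_1+\varepsilon+\eta,\ \eta).$$

The decoder removes $\eta$ by subtracting the second channel from the first:

$$\hat G=\begin{pmatrix}1/2&0\\-1/2&0\end{pmatrix},\qquad \hat X=\Big(\frac{X_1+\varepsilon}{2},\ 0\Big),\qquad \hat H=\operatorname{diag}(1/2,0).$$

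On the other hand, $J(\operatorname{diag}(h,0))=(1-h)^2+1+2h^2$, so

$$J(\operatorname{diag}(1/3,0))=\frac53<\frac74=J(\hat H).$$

Hence $\hat H$ does not minimize $J$ even over admissible matrices. Theorem 1, with $\tilde N=(\varepsilon,0)$, gives the correct value $h=1/2$.

This example locates the error in the original proof, which infers $\|NEF\hat G\|^2\le\|NF\hat G\|^2$ from the fact that $E$ is a contraction. Here the left side is $1/2$ and the right side is $1/4$. The matrix $E$ contracts the Euclidean norm, but it need not contract the norm $v\mapsto\|Nv\|$.

The failure is typical. The simulations of King et al. (2019) use a Gaussian matrix $F$ and $\Sigma_N=BB^\top$ with $B$ Gaussian. When $d_y\ge d_x$ and $0<k<d_x$, condition (5) almost surely reduces to $\Sigma_{N_1N_2}=0$, which has probability zero.

### 3.3 Sign of the diagonal

The original paper remarks, after its theorem, that causal factors have positive diagonal coefficients. This does not follow from either version of the theorem. For $E=I$, formula (6) gives

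$$\Sigma_X=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad \Sigma_N=\begin{pmatrix}5&2\\2&1\end{pmatrix}\quad\Longrightarrow\quad \hat H=\frac1{10}\begin{pmatrix}-1&-4\\4&11\end{pmatrix}.$$

What does follow is that a factor with a nonzero diagonal coefficient is causal.

## 4 Related work

The closest work is the argument in Appendix A.1 of King et al. (2019). The model, the form of the objective, and observation (3), which already gives $E\hat H=\hat H$, are theirs. A later version (King et al., 2020) also announces a consistency proof. I have not checked that text, and my comments refer to the 2019 version. I know of no other proof and of no earlier correction.

The original argument builds a competing decoder from a pseudo-inverse and compares the two losses by a contraction inequality. It then forces equality, uses the rank of $N$ to deduce $EF\hat G=F\hat G$, and changes variables from $G$ to $H$. The proof below differs in three ways. First, it works with the span of the observations, so it needs no competing decoder, inequality or equality case. Second, it bypasses the identity $EF\hat G=F\hat G$, which is false in Section 3.2. Third, it never uses the rank of the noise.

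The tools are classical. Residualizing one group of regressors on another goes back at least to Frisch & Waugh (1933). Subtracting a regression on signal-free statistics is the covariance adjustment of Rao (1967), developed further by Baksalary & Kala (1983). Condition (5) is analogous to Rao's criterion for ordinary least squares to be the best linear unbiased estimator. Discarding the signal-free statistics afterwards is a linear form of the theorem of irrelevance (Wozencraft & Jacobs, 1965). None of these results is invoked below, where only orthogonal projection is used.

Finally, Section 3.2 adapts the two-channel suppressor example of Haufe et al. (2014), also studied by Wilming et al. (2023). The contribution of this note is to apply these ideas to B2B, which yields the short proof, the corrected objective and the exact range of the original one.

## 5 Conclusion

The first regression of B2B is a regression of $X$ on $(X+\tilde N)E$, and the second returns its coefficients. This proves the consistency theorem for every noise covariance, with $\tilde N$ in place of $N$. The original objective is valid over admissible matrices exactly under condition (5). The vanishing of the non-causal rows holds in all cases.

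## A Appendix

### A.1 Proof of the corrected consistency theorem

**Theorem 1** (restated). *Let $\tilde N$ be the residual of $N$ on $Z=N(I-E)F$. Under (H1) and (H2), $\hat H$ is the unique minimizer of $\|X-XH\|^2+\|\tilde NH\|^2$ subject to $EH=H$.*

*Proof.* With $FU=E$, the model gives

$$Y=(X+N)EF+Z,\qquad YU=(X+N)E .$$

So $Y$ and the pair $\big((X+N)E,\ Z\big)$ are linear functions of each other. As $N-\tilde N$ is a linear function of $Z$,

$$\operatorname{span}(Y)=\operatorname{span}\big((X+\tilde N)E\big)+\operatorname{span}(Z). \tag{7}$$

Since $Z$ is orthogonal to both $X$ and $\tilde N$, the projection $\hat X$ of $X$ onto this sum is its projection onto the first summand. In other words, $\hat X=(X+\tilde N)H^*$, where $H^*$ is any admissible minimizer of

$$\|X-(X+\tilde N)H\|^2=\|X-XH\|^2+\|\tilde NH\|^2 .$$

The equality holds because $\tilde N\perp X$. For the same reason, projecting $\hat X$ onto $\operatorname{span}(X)$ gives $X\hat H=XH^*$. By (3), $\hat H$ is admissible too, so (H2) gives $\hat H=H^*$. $\square$

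### A.2 Range of the original claim

*Proof of Proposition 2.* (a) If $NE\perp Z$, then $\tilde NE=NE$, and Theorem 1 applies with $\tilde J=J$ on admissible matrices.

Conversely, suppose that $\hat H$ minimizes $J$ over admissible matrices. It also minimizes $\tilde J$, so it satisfies both sets of normal equations:

$$E(\Sigma_X+\Sigma_N)\hat H=E\Sigma_X=E(\Sigma_X+\Sigma_{\tilde N})\hat H .$$

By (H2), $E\Sigma_X$ has rank $k$, so $\hat H$ has rank at least $k$. Since $E\hat H=\hat H$, the columns of $\hat H$ span the image of $E$. Subtracting the two equations therefore gives

$$E\Sigma_NE=E\Sigma_{\tilde N}E. \tag{8}$$

Taking traces shows that $NE$ has the same norm as its residual $\tilde NE$ on $Z$. By Pythagoras' theorem, its projection onto $\operatorname{span}(Z)$ is zero, so $NE\perp Z$.

(b) The unconstrained minimizer of $J$ is $(\Sigma_X+\Sigma_N)^{-1}\Sigma_X$. It is invertible, so it is admissible only if $E=I$. If $E=I$, every matrix is admissible and (5) holds, so (a) applies. $\square$

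### A.3 A weaker rank condition

The hypothesis on $F$ could also be read as $\operatorname{rank}(EF)=k$, which is weaker than (H1). The same proof covers this reading.

The matrices $EF$ and $E$ now have the same column space, so $EFU=E$ for some $U$. Replacing $U$ by $UE$, we may assume $U=UE$. Put $P=FU$, so that $EP=E$ and $PE=P$. In place of (4), define

$$Z=N(I-P)F,\qquad \tilde N=\text{the residual of the regression of }NP\text{ on }Z .$$

Then

$$Y=(X+NP)EF+Z,\qquad YU=(X+NP)E .$$

These identities give (7), and the rest of Appendix A.1 is unchanged. Hence Theorem 1 and formula (6) hold with this $\tilde N$.

The derivation of (8) is also unchanged. If $\hat H$ minimizes $J$ over admissible matrices, then (8) holds, and so $J=\tilde J$ on those matrices. Under this reading too, the corrected theorem contains every true instance of the original claim over admissible matrices.
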